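# A SHORT CONVERGENCE PROOF FOR NON-PARAMETRIC IDENTIFICATION OF HAMMERSTEIN SYSTEMS WITH I.I.D. INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** One short argument is given for the four theorems of Greblicki and Hasiewicz on kernel and orthogonal series estimation of a non-linearity in memoryless and Hammerstein systems. The input is i.i.d. and has a density, the dynamics and the noise filter are stable, and the noise is independent of the input. The output of the non-linearity has finite variance and, in the Hammerstein case, zero mean. Under the original conditions on the algorithms and on the estimation point, the estimates converge in probability to the characteristic (up to a scale factor in the Hammerstein case). The proof is self-contained and avoids computing the covariances of the weighted outputs.

**Key Words.** Hammerstein system, non-parametric regression, kernel estimate, orthogonal series estimate, coloured noise, consistency.

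## 1. INTRODUCTION

This paper gives a simple proof of the results of Greblicki and Hasiewicz [3]. Their main results, Theorems 3 and 4 below, concern a stable Hammerstein system with i.i.d. input and a centred internal signal. They state that suitably tuned kernel and orthogonal series estimates recover the scaled non-linearity at sufficiently regular points of positive input density, in spite of delay and coloured noise. Theorems 1 and 2 are the memoryless versions. We obtain all four, at full strength, from one lemma.

The regression approach to Hammerstein systems is due to Greblicki and Pawlak [4]; see [2] for orthogonal series and [5] for a systematic account. The difficulty is the dependence between the outputs. In [3] the two memoryless theorems are treated separately, and the Hammerstein case is left as a modification which has to allow for this dependence. The detailed proofs of such results known to us ([2], [4], [5]) evaluate the covariance of two weighted outputs and then sum over pairs of time instants. We instead sum over time for one coefficient of the impulse response at a time. Each of these sums has orthogonal terms, so Pythagoras' theorem and the triangle inequality suffice.

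The tools are classical. Splitting a dependent sum, lag by lag, into orthogonal sums is a standard device in time series analysis (Hannan [6], Wu [9]), and related martingale arguments are used for recursive Hammerstein algorithms (Chen [1]). The joint treatment of kernels and series follows the delta sequence method of density estimation [8]. The kernel limit (A.5) is Bochner's lemma, and the proof we include is the usual one, as in Parzen [7]. Our contribution is only the resulting short route to the theorems of [3].

## 2. BACKGROUND

We start with the memoryless system $Y_n=m(U_n)+Z_n$, where $n$ runs over the integers. The input $\{U_n\}$ is white in the strict sense, i.e. i.i.d., with density $f$. The characteristic $m$ is a Borel function such that

$$E\,m^2(U_0)<\infty. \tag{2.1}$$

In [3] this is ensured by $|m(u)|\le a_1|u|+a_2$ and $\operatorname{var}U_0<\infty$; we need only (2.1). The noise has the form

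$$Z_n=\sum_{p=0}^{\infty}\omega_p\xi_{n-p},\qquad \sum_{p=0}^{\infty}|\omega_p|<\infty. \tag{2.2}$$

The $\xi_n$ are uncorrelated, with zero mean and a common finite variance, and the process $\{\xi_n\}$ is independent of $\{U_n\}$. White noise is the case $Z_n=\xi_n$. Throughout, limits are taken as $n\to\infty$, and a quotient with zero denominator is set to zero.

### 2.1. Kernel Estimate

Let $K\ge0$ be a bounded Borel function with

$$0<\kappa:=\int_{-\infty}^{\infty}K(t)\,dt<\infty,\qquad \lim_{|t|\to\infty}|t|K(t)=0. \tag{2.3}$$

Positivity of $\kappa$ is tacit in [3], since otherwise the denominator below vanishes almost surely. For positive bandwidths satisfying

$$h(n)\to0,\qquad nh(n)\to\infty, \tag{2.4}$$

define

$$\hat m(u)=\sum_{i=1}^nY_iK\Big(\frac{u-U_i}{h(n)}\Big)\Big/\sum_{i=1}^nK\Big(\frac{u-U_i}{h(n)}\Big). \tag{2.5}$$

**Theorem 1**

*For the memoryless system above, assume (2.3) and (2.4). If $f$ and $m$ are continuous at $u$ and $f(u)>0$, then the estimate (2.5) tends to $m(u)$ in probability.*

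### 2.2. Orthogonal Series Estimate

Let $\varphi_0,\varphi_1,\dots$ be Borel functions, orthonormal on a set $D$ and extended by zero outside it. An asterisk denotes complex conjugation and can be ignored for real functions. The expansion coefficients of $mf$ and $f$ on $D$ are

$$a_k=E\{m(U_0)\varphi_k^*(U_0)\},\qquad b_k=E\,\varphi_k^*(U_0).$$

With $\hat a_k=n^{-1}\sum_{i=1}^nY_i\varphi_k^*(U_i)$ and $\hat b_k=n^{-1}\sum_{i=1}^n\varphi_k^*(U_i)$, define

$$\hat m(u)=\sum_{k=0}^{N(n)}\hat a_k\varphi_k(u)\Big/\sum_{k=0}^{N(n)}\hat b_k\varphi_k(u). \tag{2.6}$$

Suppose that, for some finite $A(u)$ and $B$ and all $k$,

$$|\varphi_k(u)|\le A(u)(k+1)^\alpha,\qquad \sup_{x\in D}|\varphi_k(x)|\le B(k+1)^\beta, \tag{2.7}$$

and that the integers $N(n)$ satisfy

$$N(n)\to\infty,\qquad \frac1n\sum_{k=0}^{N(n)}(k+1)^{2\alpha}\sum_{k=0}^{N(n)}(k+1)^{2\beta}\to0. \tag{2.8}$$

In [3] the last condition is written with $k$ in place of $k+1$. Our form avoids negative powers of zero and changes the sums only by bounded factors.

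**Theorem 2**

*For the memoryless system above, assume (2.7) and (2.8). Let $u\in D$ be such that $f(u)>0$ and*

$$\sum_{k=0}^na_k\varphi_k(u)\to m(u)f(u),\qquad \sum_{k=0}^nb_k\varphi_k(u)\to f(u). \tag{2.9}$$

*Then the estimate (2.6) tends to $m(u)$ in probability.*

## 3. THE SYSTEM

The Hammerstein system is described by

$$W_n=m(U_n),\qquad Y_n=\sum_{p=0}^{\infty}\lambda_pW_{n-p}+Z_n,\qquad \sum_{p=0}^{\infty}|\lambda_p|<\infty, \tag{3.1}$$

where the last condition expresses asymptotic stability. The input, the characteristic and the noise are as in Section 2, so the series in (2.2) and (3.1) converge in mean square. Only $U_n$ and $Y_n$ are observed.

## 4. IDENTIFICATION ALGORITHMS

Fix $d\ge0$ with $c:=\lambda_d\ne0$; taking $d>0$ accommodates a delay. If $EW_0=0$, then $E\{Y_{i+d}\mid U_i\}=cm(U_i)$, which is why the algorithms of [3] pair $U_i$ with $Y_{i+d}$. The condition $EW_0=0$ holds in particular for odd $m$ and even $f$, the case stated in [3].

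### 4.1. Kernel Estimate

Let $\bar m(u)$ be given by (2.5) with $Y_{i+d}$ in place of $Y_i$.

**Theorem 3**

*For the system (3.1) with $EW_0=0$, assume (2.3) and (2.4). If $f$ and $m$ are continuous at $u$ and $f(u)>0$, then $\bar m(u)\to cm(u)$ in probability.*

### 4.2. Orthogonal Series Estimate

Now let $\bar m(u)$ be given by (2.6) with $Y_{i+d}$ in place of $Y_i$ in $\hat a_k$.

**Theorem 4**

*For the system (3.1) with $EW_0=0$, assume (2.7) and (2.8). If $u\in D$ satisfies $f(u)>0$ and (2.9), then $\bar m(u)\to cm(u)$ in probability.*

In [3] the first limit in (2.9) is here required of the expansion of $cmf$. This is the same condition, because $c\ne0$.

## 5. EXAMPLES

Conditions (2.3) and (2.4) hold for $K(t)=\exp(-t^2)$ or $K(t)=1/(1+t^2)$, with $h(n)=n^{-\gamma}$ and $0<\gamma<1$. For a standard Gaussian input and $m(u)=u^3$, Theorem 3 then applies at every $u$, although $m$ violates the linear growth bound of [3].

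For the trigonometric system on $[-\pi,\pi]$, or any other uniformly bounded orthonormal system, we may take $\alpha=\beta=0$. Theorems 2 and 4 then require $N(n)\to\infty$ and $N^2(n)/n\to0$.

## 6. FINAL REMARKS

To see what the proof saves, consider the covariance method in the noise-free case, with $EW_0=0$ and bounded real weights $T_i=\psi(U_i)$. One multiplies two copies of the series (3.1) and sorts the terms $E\{W_jW_kT_0T_r\}$ according to which indices coincide. For $r\ge1$, with $\lambda_p=0$ for $p<0$, this gives

$$\begin{aligned}\operatorname{cov}(Y_dT_0,Y_{r+d}T_r)={}&EW_0^2\,(ET_0)^2\sum_{p\ne d,\,d-r}\lambda_p\lambda_{p+r}\\&+\lambda_d(\lambda_{d+r}+\lambda_{d-r})\,E\{W_0^2T_0\}\,ET_0\\&+\lambda_{d-r}\lambda_{d+r}\,(E\{W_0T_0\})^2.\end{aligned}$$

The three terms must then be bounded and summed over $r$. The case $r=0$ and the coloured noise need further calculations.

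None of these steps occurs in the Appendix, where different coefficients of the impulse response are never multiplied together. The single identity (A.3) covers dynamics, delay and noise for both algorithms. It also explains why the colour of the noise has no effect on the convergence conditions: the noise enters the bound (A.4) only through a constant.

## 7. APPENDIX

Write $\|X\|=(E|X|^2)^{1/2}$. We regard the memoryless system as (3.1) with $d=0$, $c=\lambda_0=1$ and all other $\lambda_p$ equal to zero.

### 7.1. A Lemma on Weighted Means

**Lemma**

*Let the system be memoryless, or let it be (3.1) with $EW_0=0$. Let $f(u)>0$, and let $\psi_n$ be bounded Borel functions, real or complex, such that*

$$E\,\psi_n(U_0)\to f(u),\qquad E\{m(U_0)\psi_n(U_0)\}\to m(u)f(u), \tag{A.1}$$

$$E\{(1+m^2(U_0))\,|\psi_n(U_0)|^2\}=o(n). \tag{A.2}$$

*Then*

$$\sum_{i=1}^nY_{i+d}\,\psi_n(U_i)\Big/\sum_{i=1}^n\psi_n(U_i)\to cm(u)\quad\text{in probability.}$$

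*Proof.* For fixed $n$, put $T_i=\psi_n(U_i)$ and $\mu_n=E\{W_0T_0\}$. By (3.1) and (2.2),

$$\sum_{i=1}^n(Y_{i+d}T_i-c\mu_n)=c\sum_{i=1}^n(W_iT_i-\mu_n)+\sum_{p\ne d}\lambda_p\sum_{i=1}^nW_{i+d-p}T_i+\sum_{p\ge0}\omega_p\sum_{i=1}^n\xi_{i+d-p}T_i. \tag{A.3}$$

Every sum over $i$ on the right has pairwise orthogonal terms:

(*a*) The variables $W_iT_i-\mu_n$ are independent and centred. Each has norm at most $\|W_0T_0\|$.

(*b*) Let $s=d-p\ne0$ and $i<j$, and consider the product $W_{i+s}T_i\,W_{j+s}T_j^*$. If $s>0$, the index $j+s$ is strictly larger than the other three. If $s<0$, the index $i+s$ is strictly smaller than the other three. In either case one factor $W$ is independent of the product of the remaining factors, so the expectation vanishes because $EW_0=0$. By independence, $\|W_{i+s}T_i\|=\|W_0\|\,\|T_0\|$. For the memoryless system these sums are absent, and $EW_0=0$ is not needed.

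(*c*) For any $s$ and $i\ne j$, we have $E\{\xi_{i+s}T_i\,\xi_{j+s}T_j^*\}=E\{\xi_{i+s}\xi_{j+s}\}\,E\{T_iT_j^*\}=0$. By independence, $\|\xi_{i+s}T_i\|=\|\xi_0\|\,\|T_0\|$.

Apply Pythagoras' theorem in $i$ and the triangle inequality in $p$, and divide by $n$. This gives

$$\Big\|\frac1n\sum_{i=1}^nY_{i+d}T_i-c\mu_n\Big\|\le\frac{|c|\,\|W_0T_0\|+C\,\|T_0\|}{\sqrt n}, \tag{A.4}$$

where $C=\|W_0\|\sum_{p\ne d}|\lambda_p|+\|\xi_0\|\sum_{p\ge0}|\omega_p|<\infty$.

The right side tends to zero by (A.2). Hence, by (A.1), $n^{-1}\sum_iY_{i+d}T_i\to cm(u)f(u)$ in mean square. The i.i.d. average $n^{-1}\sum_iT_i$ has variance at most $\|T_0\|^2/n\to0$, so by (A.1) it tends to $f(u)>0$ in mean square. The quotient therefore tends to $cm(u)$ in probability. □

### 7.2. Proof of Theorems 1 and 3

Write $h=h(n)$. The kernel estimate is the quotient in the Lemma with

$$\psi_n(x)=\frac1{\kappa h}K\Big(\frac{u-x}{h}\Big).$$

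Let $q$ be integrable and continuous at $u$, and let $\delta>0$. We have $\int\psi_n=1$. Moreover, if $|x-u|>\delta$ and $t=(u-x)/h$, then $1/h\le|t|/\delta$. Splitting $\int(q(x)-q(u))\psi_n(x)\,dx$ at $|x-u|=\delta$ thus gives

$$\Big|\int q\psi_n-q(u)\Big|\le\sup_{|x-u|\le\delta}|q(x)-q(u)|+\frac{\int|q|}{\kappa\delta}\sup_{|t|>\delta/h}|t|K(t)+\frac{|q(u)|}{\kappa}\int_{|t|>\delta/h}K(t)\,dt.$$

Since $h\to0$, the last two terms tend to zero by (2.3). Letting then $\delta\to0$, we obtain

$$\int q\psi_n\to q(u). \tag{A.5}$$

The functions $f$, $mf$ and $(1+m^2)f$ are continuous at $u$, and they are integrable by (2.1). For the first two, (A.5) is exactly (A.1). For the third, (A.5) and (2.4) yield (A.2):

$$\int(1+m^2)f\,\psi_n^2\le\frac{\sup K}{\kappa h}\int(1+m^2)f\,\psi_n=O(1/h)=o(n).$$

The Lemma now gives both theorems. □

### 7.3. Proof of Theorems 2 and 4

The series estimate is the quotient in the Lemma with

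$$\psi_n(x)=\sum_{k=0}^{N(n)}\varphi_k(u)\varphi_k^*(x).$$

The two expectations in (A.1) equal $\sum_{k=0}^{N(n)}b_k\varphi_k(u)$ and $\sum_{k=0}^{N(n)}a_k\varphi_k(u)$, so (A.1) follows from (2.9) and $N(n)\to\infty$. By the Cauchy–Schwarz inequality, (2.7) and (2.8),

$$\sup_x|\psi_n(x)|^2\le A^2(u)B^2\sum_{k=0}^{N(n)}(k+1)^{2\alpha}\sum_{k=0}^{N(n)}(k+1)^{2\beta}=o(n).$$

Together with (2.1) this yields (A.2), and the Lemma gives both theorems. □
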